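# Bayes-optimal probabilistic relaxation labeling on chains and trees

Claude

*Autonomous unpublished manuscript*

*This paper asks whether probabilistic relaxation labeling can reach the classification that would be made from all the data in the image. Poole's incrementally optimal scheme is altered in one respect: each pixel also keeps its own initial posterior probability (PP) vector. For every stationary Markov chain of finitely many labels with class-conditionally independent data, the PPs then converge to the full Bayes posterior. Matching a one-stage classifier of reach w, to a fixed tolerance, takes about w² iterations, whatever the transition probabilities and data distributions. Convergence is geometric if all transitions are positive.*

*On a finite graph, the scheme is exact for all such Markov models if and only if each pixel's window contains its neighbours and every pixel that shares a cycle with it. When this condition fails, no honest scheme is exact for all of them. In two dimensions exactness can fail, but the scheme is within an explicit factor of every contractive relaxation rule. A trained version is analysed on chains. Finally, a stationary non-Markov model is given in which the PPs never converge, with or without the alteration.*

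The problem is that of labeling each pixel of an image in the light of its context. Pixel $i$ has a class $Y_i$ in a finite set $\Phi$ of size $m\ge2$, and data $X_i$ in a standard Borel space. We write $X$ for all the data and $\mathbf D(\cdot\mid\cdot)$ for a conditional probability vector. The initial PP and the *Bayes PP* are

$$q_i^0=\mathbf D(Y_i\mid X_i),\qquad p_i=\mathbf D(Y_i\mid X).$$

No classifier makes fewer errors than the maximum a posteriori (MAP) rule based on $p_i$. Probabilistic relaxation labeling (PRL) tries to get from $q^0$ to $p$ by repeatedly combining neighbouring PPs.

Poole [14], in a formulation close to Peleg's [13], studied incrementally optimal updating (IOU). This replaces each PP by the conditional distribution of the label given the current PPs in its window. He showed that two iterations fall short of a one-stage classifier of the same reach, and he left convergence of the PPs open. The scheme has since reappeared, with the pixel's own data kept as an input, as stacked sequential learning [4] and auto-context [15]. The analysis in [15] shows that the training error decreases. It does not show that the error decreases to the Bayes error.

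The closest results concern agents who all predict *one common quantity*. For a Gaussian mean, Mossel and Tamuz [12] show that the analogue of IOU has a suboptimal limit on a path of four agents, and that the limit is optimal if each agent remembers its own signal. Mossel, Sly and Tamuz [11] show that agreement on a binary state, with conditionally independent signals, forces the full posterior. Kearns, Roth and Ryu [9] and Bateni et al [2] give rates for linear and logistic learners passing predictions of a single label along a path.

In an image each pixel has its own label, so neighbours never agree and those arguments do not apply. The forward-backward algorithm does compute $p$ on a chain, but it uses the model and keeps the evidence from the two directions apart. Relaxation passes on only the PP, in which that evidence is already mixed. We show that on chains and trees this mixing costs nothing in the limit.

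## The anchored updating scheme

Each pixel has a finite window $N_i$ containing $i$. *Anchored updating* is the iteration

$$q_i^{k+1}=\mathbf D\big(Y_i\mid q_i^0,\ (q_j^k)_{j\in N_i}\big). \tag{1}$$

We call $q_i^0$ the anchor. Deleting it from (1) gives IOU.

A *PP image* is any family of probability vectors $q_i$ that are measurable functions of $X$. It is *honest* if $\mathbf D(Y_i\mid q_i)=q_i$, and *stationary* if shifting the data shifts the image. The error rate of its MAP rule is $\operatorname{err}(q_i)$.

We write $\|\cdot\|$ for total variation, $|\cdot|$ for Euclidean length, KL for relative entropy, and $\operatorname{osc}f=\max f-\min f$. We use $\langle\mu-\nu,f\rangle\le\|\mu-\nu\|\operatorname{osc}f$ and Pinsker's inequality $2\|\mu-\nu\|^2\le \mathrm{KL}(\mu\|\nu)$.

The first lemma is the standard telescoping argument (compare [1], [14]).

**Lemma 1** *In any model, $\operatorname{err}(q_i^k)$ and $E|q_i^k-p_i|^2$ are non-increasing in $k$. With $D_k=E\,\mathrm{KL}(p_i\|q_i^k)$,*

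$$D_0\le\log m,\qquad D_k-D_{k+1}=E\,\mathrm{KL}(q_i^{k+1}\|q_i^k),\qquad \sum_k\big(E\|q_i^{k+1}-q_i^k\|\big)^2\le\tfrac12\log m .$$

*Proof.* The vector $q_i^{k+1}$ is the conditional expectation of $p_i$ given variables that include $q_i^k$. This gives both monotonicity statements. It also lets us replace $p_i$ by $q_i^{k+1}$ in $D_k-D_{k+1}=E\langle p_i,\log(q_i^{k+1}/q_i^k)\rangle$. Finally $D_0=I(Y_i;X\mid X_i)\le\log m$, and Pinsker's inequality gives the sum. ∎

## Theoretical analysis of anchored updating

### The tooth-comb model

The data are *class-conditionally independent* (CCI) if, given all the labels, the $X_i$ are independent and the law of $X_i$ depends only on $Y_i$. In Poole's tooth-comb model:

- the labels form a stationary Markov chain on $\mathbb Z$, with marginal $\pi$ and transition matrix $\Pi$;
- the data are CCI, with the same class-conditional laws at every pixel;
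- the windows are $N_i=\{i-1,i,i+1\}$.

The chain may be periodic or reducible, and likelihood ratios may be unbounded. The benchmark is the one-stage function $F^w=\mathbf D(Y_0\mid X_{-w},\dots,X_w)$.

### Does anchored updating match a one-stage function?

It does, to any tolerance, after a number of iterations that depends on the model only through $m$.

**Theorem 1** *In every tooth-comb model, for all $k\ge1$ and $w\ge0$,*

$$\operatorname{err}(q_0^k)\le\operatorname{err}(F^w)+\delta,\qquad E|q_0^k-p_0|^2\le E|F^w-p_0|^2+2\delta,$$

*where*

$$\delta=8\left(\frac{(2w+1)^2\,\log m\,\log^2(2mk)}{k}\right)^{1/4}.$$

*In particular $q_0^k\to p_0$ in mean square, and the error rate tends to the Bayes error rate.*

The proof is completed in the next sub-section.

### Can a PP image be locally optimal but globally poor?

Let $0<\epsilon\le\frac12$ and $L=\log(m/\epsilon)$, so that $L>1$. An *$\epsilon$-softening* is a measurable map $s$ of probability vectors such that, in each component,

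$$s(x)\ge\max\{(1-\epsilon)x,\ \epsilon/m\}.$$

It follows that $\|s(x)-x\|\le\epsilon$, $\mathrm{KL}(x\|s(x))\le2\epsilon$ and $\operatorname{osc}\log s(x)\le L$. For any PP image $q$ put

$$a_i=s(q_i^0),\qquad u_i=s(q_i),\qquad q_i^+=\mathbf D\big(Y_i\mid a_i,(q_j)_{j\in N_i}\big),\qquad \tau_i=E\|q_i^+-q_i\|.$$

Thus $\tau_i$ measures the effect of one more local update.

**Theorem 2** *In a tooth-comb model, let $q$ be any stationary PP image, with $\tau=\tau_0$. For any $w\ge0$ put $\Delta=6\sqrt{(2w+1)(\tau+\epsilon)L}$. Then*

$$\operatorname{err}(q_0)\le\operatorname{err}(F^w)+\Delta,\qquad E|q_0-p_0|^2\le E|F^w-p_0|^2+2\Delta .$$

The plan is to draw an artificial scene $Z$ from the PPs and show that $(X,Z)$ is statistically close to $(X,Y)$. Comparing real with simulated labels through a Pythagorean identity is the method of Gopalan et al [8]. The scene is built from the tree factorization of [16], with pair probabilities recovered from single-pixel ones as in [17]. The point here is that the resulting log-likelihood ratio splits into terms that are each visible within one window.

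We first recall matrix scaling (see [5]).

**Lemma 2** *Let $\psi>0$ be a function on a finite product of finite sets, and let $u_i$ be a strictly positive probability vector on the $i$th factor. There is a unique distribution of the form*

$$b(y)=\psi(y)\prod_i u_i(y_i)e^{-v_i(y_i)}$$

*with marginals $u_i$. The $v_i$ are unique up to additive constants, and $\operatorname{osc}v_i\le\operatorname{osc}\log\psi$.*

*Proof.* Minimize the strictly convex function $\sum b\log(b/\psi)$ subject to the marginals. The product of the $u_i$ is feasible and positive, and $x\log x$ has slope $-\infty$ at zero, so the minimizer is positive. The stated form is exactly the Lagrange condition. Summing out the other coordinates expresses $e^{v_i(y_i)}$ as a combination of the values $\psi(y_i,\cdot)$, with positive weights that do not depend on $y_i$. This bounds the oscillation. ∎

The *blocks* of a connected graph are its bridges and its maximal 2-connected subgraphs. A *block graph* is one whose blocks are all complete; every tree is one. Labels are *Markov* on a finite graph if their law is a product of non-negative functions on its cliques.

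Suppose the data are CCI. Let $B$ be a finite set of pixels whose labels are Markov on a connected block graph with degrees $d_i$, and let each $N_i$ contain the neighbours of $i$ in that graph. Fix a root $o$. The law of $Y_B$ is the product of the law of $Y_o$ and, for each block $C$, the conditional law of the rest of $C$ given its vertex nearest to $o$.

Mix each of these factors with the uniform distribution, giving the latter weight $\epsilon$. Call the results $\psi_o$ and $\psi_C$. Then $\operatorname{osc}\log\psi_o\le L$ and $\operatorname{osc}\log\psi_C\le(|C|-1)L$. We compare three laws.

- $P$ is the true law of $(X_B,Y_B)$. In it, $X_i$ given $Y_i=y$ has density $q_i^0(y)/Eq_i^0(y)$ with respect to the marginal law of $X_i$.
- $R$ is the CCI model with label law $\psi_o\prod_C\psi_C$ and densities $a_i(y)/Ea_i(y)$.
- $P'$ is the law of $(X_B,Z_B)$, where $Z_B$ is drawn, given $X$, from

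$$W(y)=\prod_{i\in B}u_i(y_i)\ \prod_C\frac{b_C(y_C)}{\prod_{i\in C}u_i(y_i)}.$$

Here $b_C$ is the scaling of $\psi_C$ to the marginals $(u_i)_{i\in C}$, with functions $v_{C,i}$. Since the blocks are joined in a tree, $W$ is a probability distribution with marginals $b_C$ and $u_i$.

**Lemma 3** *In this setting $\mathrm{KL}(P\|R)\le4\epsilon|B|$, and*

$$\mathrm{KL}(P'\|R)+E\,\mathrm{KL}\big(\mathbf D(Y_B\mid X)\,\|\,W\big)\le I(Y_B;X\mid X_B)+4\epsilon|B|+L\sum_{i\in B}(d_i+4)(\tau_i+\epsilon). \tag{2}$$

*Proof.* There are at most $|B|$ label factors, and each contributes at most $2\epsilon$ to $\mathrm{KL}(P\|R)$. The data at $i$ contribute $E\,\mathrm{KL}(q_i^0\|a_i)-\mathrm{KL}(Eq_i^0\|Ea_i)\le2\epsilon$. This proves the first claim.

Put $\Lambda(y)=\log\big(W(y)/R(y\mid X_B)\big)$. The factors $\psi_C$ cancel. Hence, apart from a term not involving $y$, we have $\Lambda(y)=\sum_if_i(y_i)$ with

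$$f_i=\log u_i-\log a_i+\log Ea_i-\sum_{C\ni i}v_{C,i}-1_{\{i=o\}}\log\psi_o .$$

Normalize each $f_i$ to have minimum zero. It is then a function of $a_i$ and $(q_j)_{j\in N_i}$ alone, and $\operatorname{osc}f_i\le(d_i+4)L$. Therefore

$$E\Lambda(Z_B)-E\Lambda(Y_B)=\sum_iE\langle u_i-q_i^+,f_i\rangle\le L\sum_i(d_i+4)(\tau_i+\epsilon). \tag{3}$$

Let $\kappa$ be the relative entropy of the law of $X_B$ under $P$ to its law under $R$. It is finite by the first claim. By convexity and the chain rule,

$$E\Lambda(Z_B)=E\,\mathrm{KL}\big(W\|R(\cdot\mid X_B)\big)\ge \mathrm{KL}(P'\|R)-\kappa .$$

Inserting $\mathbf D(Y_B\mid X)$ and $\mathbf D(Y_B\mid X_B)$ between $W$ and $R(\cdot\mid X_B)$ gives

$$E\Lambda(Y_B)=-E\,\mathrm{KL}\big(\mathbf D(Y_B\mid X)\|W\big)+I(Y_B;X\mid X_B)+\mathrm{KL}(P\|R)-\kappa .$$

Substituting these two relations in (3) proves (2). ∎

*Proof of Theorem 2.* Put $\ell=2w+1$ and $\zeta=\tau+\epsilon$. We may assume $\zeta\le1$, since otherwise the bounds are trivial.

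Apply Lemma 3 to $B=\{0,\dots,n\ell\}$ with root $0$. Given the two end labels, the data outside $B$ are independent of $(X_B,Y_B)$. Hence $I(Y_B;X\mid X_B)\le2\log m$, and

$$\mathrm{KL}(P'\|R)\le2\log m+10(n\ell+1)L\zeta .$$

Let $P'_*$ be the law of $(Z_0,X_1,Z_1,\dots,X_\ell,Z_\ell)$, and let $P_*$ be the same with $Y$ for $Z$. Let $K$ be the kernel with which $R$ generates the next $\ell$ data-label pairs from a label. For a label law $\nu$, write $\nu\otimes K$ for the joint law.

Given $X$, the scene $Z$ is a Markov chain whose pair marginals are one fixed function of $(q_i,q_{i+1})$. So each of the $n$ successive stretches of length $\ell$, taken with the label before it, has law $P'_*$. This law does not depend on $n$.

Apply the chain rule over these stretches. By convexity, each term can only decrease if we condition on the preceding label in place of the whole past. Thus

$$\mathrm{KL}(P'\|R)\ge n\,\mathrm{KL}(P'_*\,\|\,Eu_0\otimes K).$$

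Letting $n\to\infty$ gives $\mathrm{KL}(P'_*\|Eu_0\otimes K)\le10\ell L\zeta$. As in Lemma 3, $\mathrm{KL}(P_*\|\pi\otimes K)\le4\ell\epsilon$. Also $\|Eu_0-\pi\|\le E\|u_0-q_0^+\|\le\zeta$. By Pinsker's inequality,

$$\|P'_*-P_*\|\le(\sqrt5+\sqrt2)\sqrt{\ell L\zeta}+\zeta\le\Delta-\zeta .$$

Shift the centre of the stretch to $0$, and replace $u_0$ by $q_0$ at a cost of $\epsilon$. For every function $h$ of $X_{-w},\dots,X_w$ with values in $[0,1]^\Phi$, we obtain

$$|E\langle q_0-p_0,h\rangle|\le\Delta-\tau. \tag{4}$$

Take $h$ to be the indicator of the MAP class of $F^w$. Then (4) gives $1-\operatorname{err}(F^w)\le E\max_yq_0(y)+\Delta-\tau$. The definition of $\tau$ gives $1-\operatorname{err}(q_0)\ge E\max_yq_0(y)-\tau$. This proves the first bound.

For the second, write

$$E|q_0-p_0|^2=E\langle q_0-p_0,q_0\rangle-E\langle q_0-p_0,F^w\rangle+E\langle q_0-p_0,F^w-p_0\rangle .$$

The first term equals $E\langle q_0-q_0^+,q_0\rangle\le\tau$. The second contributes at most $\Delta-\tau$, by (4). The third is at most $\frac12E|q_0-p_0|^2+\frac12E|F^w-p_0|^2$. Rearranging finishes the proof. ∎

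*Proof of Theorem 1.* Let $\epsilon=\sqrt{\log m/(2k)}$. If $\epsilon>\frac12$ then $\delta>1$ and there is nothing to prove. Otherwise use $s(x)=(1-\epsilon)x+\epsilon/m$. This map is injective, so $(q^j)^+=q^{j+1}$.

By Lemma 1, some $q^j$ with $j<k$ has $\tau\le\epsilon$. Since $L\le\log(2mk)$, Theorem 2 applies to it with $\Delta\le\delta$. Monotonicity carries both bounds from $j$ to $k$. For the last assertion let $k\to\infty$ and then $w\to\infty$, using the martingale convergence $F^w\to p_0$. ∎

Theorem 2 also justifies a stopping rule. If one further local update would hardly change the PPs, a much wider one-stage classifier could hardly improve on them.

### How fast is the Bayes PP approached?

**Theorem 3** *Suppose that every transition probability of a tooth-comb model is at least $\gamma>0$. There is $\rho<1$, depending only on $\gamma$, such that*

$$E\,\mathrm{KL}(p_0\|q_0^k)\le\rho^k\log m .$$

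*In particular $q_0^k\to p_0$ almost surely.*

*Proof.* The constants $c,C>0$ below depend only on $\gamma$. We use one elementary fact.

(∗) If $\operatorname{osc}\log(\mu/\nu)\le C$, then $\mathrm{KL}(\mu\|\nu)$, $\mathrm{KL}(\nu\|\mu)$, $\chi^2(\mu\|\nu)$ and $\operatorname{Var}_\nu\log(\mu/\nu)$ are within constant factors of each other.

Indeed $t=\mu/\nu$ lies in a compact subinterval of $(0,\infty)$. There $t\log t-t+1$, $t-1-\log t$ and $(t-1)^2$ are comparable, and $\log$ is bi-Lipschitz.

Restrict all vectors at pixel $i$ to the support of $q_i^0$. Put $\lambda_i=q_i^0/\pi$, $\phi_i=\mathbf D(Y_i\mid X_{<i})$ and $\phi_i'=\mathbf D(Y_i\mid X_{>i})/\pi$. With $p_{01}=\mathbf D(Y_0,Y_1\mid X)$, the forward-backward formulae read

$$p_i\propto\phi_i\lambda_i\phi_i',\qquad p_{01}(y,y')\propto(\phi_0\lambda_0)(y)\,\Pi(y,y')\,(\lambda_1\phi_1')(y').$$

The vectors $\pi$ and $\phi_i$ are mixtures of rows of $\Pi$, and $\phi_i'$ is a non-negative combination of its columns. So each has $\operatorname{osc}\log\le\log(1/\gamma)$, and hence $cq_i^0\le p_i\le Cq_i^0$. The same bounds hold for $q=q^k$ and $q^+=q^{k+1}$, which are conditional expectations of $p_i$ given variables that include $q_i^0$.

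By Lemma 2, scale $\Pi$ to the marginals $q_0,q_1$:

$$b(y,y')=\Pi(y,y')\,q_0(y)\,q_1(y')\,e^{-v_0(y)-v_1'(y')}.$$

Define $v_i,v_i'$ at other pixels by shifting, and set

$$\alpha_i=\log(\phi_i\lambda_i/q_i)+v_i,\qquad\alpha_i'=\log(\lambda_i\phi_i'/q_i)+v_i',\qquad f=\alpha_0+\alpha_0'-\log(p_0/q_0).$$

All of these have bounded oscillation. Up to additive constants,

$$\log(p_{01}/b)=\alpha_0(y)+\alpha_1'(y'),\qquad f=\log(\lambda_0/q_0)+v_0+v_0' .$$

So $f$ is determined, up to a constant, by $q_0^0,q_{-1},q_0,q_1$. Let $J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=\langle\mu-\nu,\log(\mu/\nu)\rangle$. By stationarity,

$$A:=E\big[J(p_{01},b)-J(p_0,q_0)\big]=E\langle p_0-q_0,f\rangle=E\langle q_0^+-q_0,f\rangle. \tag{5}$$

Put $S=E[\operatorname{Var}_{q_0}\alpha_0+\operatorname{Var}_{q_0}\alpha_0']$. The chain rule, (∗) and $b(\cdot\mid y)\ge cq_1$ give

$$J(p_{01},b)-J(p_0,q_0)\ge\sum_yq_0(y)\,\mathrm{KL}\big(b(\cdot\mid y)\,\|\,p_{01}(\cdot\mid y)\big)\ge c\operatorname{Var}_{q_1}\alpha_1' .$$

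Symmetrically, $J(p_{01},b)-J(p_1,q_1)\ge c\operatorname{Var}_{q_0}\alpha_0$. Hence $A\ge cS$.

In the other direction, (∗) gives $D_k\le E\,\mathrm{KL}(p_{01}\|b)\le CS$. It also gives $E\operatorname{Var}_{q_0}\log(p_0/q_0)\le CD_k$, so $E\operatorname{Var}_{q_0}f\le CS$. Cauchy-Schwarz in (5) now yields

$$cS\le A\le\sqrt{CS\cdot E\chi^2(q_0^+\|q_0)} .$$

By Lemma 1 and (∗), $D_k-D_{k+1}\ge cS\ge cD_k$. This is the geometric bound. Almost sure convergence follows from Pinsker's inequality and the Borel-Cantelli lemma. ∎

### Which graphs and windows permit an exact answer?

By an *honest scheme* we mean any sequence of honest PP images in which each PP at $i$ is a function of $X_i$ and of all earlier PPs in $N_i$. Such a scheme need not be greedy and may have unlimited memory.

**Theorem 4** *For a finite connected graph $G$ and windows $N_i$, the following are equivalent.*

*(a) Each $N_i$ contains the neighbours of $i$ and every pixel lying on a cycle with $i$.*

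*(b) For every model with finitely many classes, labels Markov on $G$ and CCI data, anchored updating converges in mean to the Bayes PP at every pixel.*

*(c) For every such model, some honest scheme does so.*

*Proof.* Assume (a), which says that $N_i$ contains every block through $i$. Completing the blocks gives a block graph on which the labels are still Markov. Apply Lemma 3 to $q^k$, with $B$ the whole graph and $s(x)=(1-\epsilon)x+\epsilon/m$.

The information term in (2) is zero, and every $\tau_i\to0$ by Lemma 1. Passing to marginals gives $\limsup_kE\,\mathrm{KL}(p_i\|u_i)\le C_G\,\epsilon L$. Therefore $\limsup_kE\|p_i-q_i^k\|\le\epsilon+\sqrt{C_G\,\epsilon L}$. Letting $\epsilon\to0$ proves (b).

Clearly (b) implies (c).

Suppose that (a) fails, so some $j\notin N_i$ shares a block with $i$. Take independent fair signs $\sigma,\sigma'$ and put $Y_i=Y_j=(\sigma,\sigma')$. If $i$ and $j$ are not adjacent, choose a cycle through both. Give the interior pixels of one arc the label $(\sigma,1)$, and those of the other arc the label $(1,\sigma')$. All remaining labels are constant. This law factorizes over the edges of $G$.

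Let $X_j=\sigma\sigma'$ and let all other data be constant. Every label other than $Y_i,Y_j$ is independent of the data, so its honest PP is always its prior. By induction the PP at $i$ is non-random at every iteration. But $p_i$ determines $\sigma\sigma'$, so (c) fails. ∎

Thus nearest-neighbour windows suffice on every finite tree. Moreover, on any graph where honest relaxation can always reach the Bayes PPs, the greedy anchored scheme already reaches them.

### What of two-dimensional images?

The obstruction survives in a stationary, weakly coupled model on the square grid.

**Theorem 5** *There is a stationary five-class Markov random field on $\mathbb Z^2$, with strictly positive nearest-neighbour factors and CCI data, in which anchored updating fails to converge to the Bayes PP for every finite window.*

*Proof.* The classes are the pairs $(\sigma,t)$ in $\{\pm1\}^2\cup\{(0,0)\}$. Writing $i_E$ and $i_N$ for the east and north neighbours of $i$, take the Gibbs weights

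$$\exp\Big(\beta\sum_i\sigma_i\,(t_i\sigma_{i_E}+\sigma_{i_N})\Big).$$

For small $\beta>0$ the Gibbs measure is unique [6]. It is therefore stationary and invariant under $\sigma\mapsto-\sigma$. Let $X_i$ equal $t_i$, except that it is erased independently with probability $\frac12$.

By the symmetry, $p_i=q_i^0$ wherever $X_i$ is not erased. The anchor reveals whether this is the case, so $q_i^k=q_i^0$ at those pixels for all $k$. If pixel $0$ is the only erased pixel of $N_0$, it follows that $q_0^k$ is determined by the data in $N_0$.

Take the perimeter of a large rectangle whose bottom side passes through $0$ and whose top side misses $N_0$. Let it have $n$ pixels. In a larger box containing it and $N_0$, prescribe the data: erased at $0$, given signs $t_j$ on the rest of the perimeter, and zero elsewhere. This event has positive probability, and it isolates the perimeter.

Summing over the spins, the posterior weight of $t_0=\pm1$ is

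$$(2\cosh\beta)^n\Big(1+t_0\tanh^n\beta\prod_jt_j\Big),$$

where $j$ runs over the other perimeter pixels whose east neighbour is on the perimeter. The weight of $t_0=0$ does not depend on the signs. Changing one of these $t_j$ on the top side therefore changes $p_0$ by a fixed amount, and leaves every $q_0^k$ unchanged. ∎

A positive statement remains, with no Markov or CCI assumption. Its proof is the orthogonality argument of Céa's lemma [3].

**Theorem 6** *Take any stationary model on $\mathbb Z^d$, with windows $N_i=i+N_0$. Let $T$ be a shift-invariant rule that computes a PP at $i$ from $q_i^0$ and the current PPs in $N_i$. Suppose there are $\rho<1$ and a stationary PP image $u^*$ such that*

$$E|(Tu)_0-u_0^*|^2\le\rho^2E|u_0-u_0^*|^2$$

*for all stationary PP images $u$. Then anchored updating satisfies*

$$\lim_kE|q_0^k-p_0|^2\le\frac{E|u_0^*-p_0|^2}{1-\rho^2}.$$

*Proof.* Work at pixel $0$, and let $r=Tq^k-q^k$. This is bounded and is determined by the variables in (1). So $E\langle p-q^k,r\rangle=E\langle q^{k+1}-q^k,r\rangle\to0$ by Lemma 1.

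Put $e^2=E|p-q^k|^2$ and $x^2=E|u^*-q^k|^2$. Since $u^*-q^k=r-(Tq^k-u^*)$, we have $E\langle p-q^k,u^*-q^k\rangle\le\rho ex+o(1)$. Hence

$$E|u^*-p|^2\ge e^2+x^2-2\rho ex-o(1)\ge(1-\rho^2)e^2-o(1).\qquad∎$$

For example, code two-class PPs by their means in $[-1,1]$, and let $h_i$ be any function of the anchor. The four-neighbour mean-field rule $u_i\mapsto\tanh(h_i+\beta\sum_ju_j)$ satisfies the hypothesis with $\rho=4|\beta|$ whenever $|\beta|<\frac14$. Anchored updating competes with all such rules at once.

## Trained relaxation with an anchor

In Poole's trained probabilistic relaxation the updates are estimated from labeled examples. Theorem 2 does not require honesty, so it applies to estimated updates. It also shows that the result does not depend on storing PPs to infinite precision.

Fix an integer $M\ge2m$. Define $s(x)$ by taking the components $(\lfloor(M-m)x(y)\rfloor+1)/M$ and adding any deficit to the first class. This is an $\epsilon$-softening with $\epsilon=m/M$, and it has at most $M^{m-1}$ values.

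Assume that the initial PPs are known, and start from $\hat q^0=s(q^0)$. At stage $j$ the *pattern* at pixel $i$ is $(s(q_i^0),\hat q_{i-1}^j,\hat q_i^j,\hat q_{i+1}^j)$. Draw $n$ fresh independent examples of a pattern and its label. Tabulate the label frequencies of each pattern, using the uniform vector for unseen patterns. Apply $s$ to the table and read $\hat q^{j+1}$ from it.

**Theorem 7** *In every tooth-comb model, if $n\ge M^{4m-2}$, then for all $w\ge0$*

$$\frac1{M^2}\sum_{j<M^2}E\operatorname{err}(\hat q_0^j)\le\operatorname{err}(F^w)+9\sqrt{\frac{(2w+1)\,m^{3/2}\log M}{M}},$$

*where the expectation is over the training data.*

*Proof.* Work at pixel $0$. Condition on the earlier tables, and let $q^+$ be the true label distribution given the stage-$j$ pattern.

A pattern of probability $\theta$ that is seen $\nu$ times has its frequency vector in error by at most $2/(\nu+1)$ in mean square, and $E[1/(\nu+1)]\le1/(n\theta)$. There are at most $M^{4m-4}$ patterns, so the overall mean squared error is at most $2\epsilon^2$. Rounding moves a vector by squared length at most $2\epsilon^2$. Hence $E|\hat q^{j+1}-q^+|^2\le8\epsilon^2$.

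Both $\hat q^j$ and $\hat q^{j+1}$ are functions of the pattern, so

$$E|\hat q^j-p|^2-E|\hat q^{j+1}-p|^2=E|\hat q^j-q^+|^2-E|\hat q^{j+1}-q^+|^2 .$$

Summing over $j$, the average of $E|\hat q^j-q^+|^2$ is at most $2/M^2+8\epsilon^2\le9\epsilon^2$. The average of $E\tau+\epsilon$ is thus at most $(\frac32\sqrt m+1)\epsilon\le\frac94\sqrt m\,\epsilon$. Apply Theorem 2 with $L=\log M$, and then Jensen's inequality. ∎

For fixed $m$ and tolerance, the number of examples is polynomial in $w$. A table of frequencies over the whole window would have size exponential in $w$.

## Convergence in general models

Lemma 1 shows that the error rate always converges. Poole left open whether the PPs themselves do. In general they do not.

**Theorem 8** *There is a stationary two-class model on $\mathbb Z$, not of tooth-comb type, in which IOU with three-pixel windows coincides with anchored updating and $q_0^k$ does not converge in probability. With positive probability the MAP label of pixel $0$ changes infinitely often.*

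The construction joins a dialogue that releases information one step at a time, as in [7], to the slow rotation used in divergent products of projections, as in [10].

*Proof.* We first work on a row of six pixels.

**The rotating signal.** Let $\eta$ be a fair sign and $\xi,\xi'$ standard normal variables, all independent. Put

$$\theta_k=\sum_{j\le k}\frac1j,\qquad\mu_k=\prod_{j>k}\cos\frac1j,\qquad S_k=\mu_k\eta+\xi\cos\theta_k+\xi'\sin\theta_k .$$

The variable $S_{k-1}-\cos(1/k)S_k$ has no $\eta$ term and is uncorrelated with the noise in $S_k$. It is therefore independent of $(\eta,S_k)$, and

$$E[\eta\mid S_{k-1},S_k]=E[\eta\mid S_k]=\tanh(\mu_kS_k). \tag{6}$$

**The model.** A *word* is an infinite sequence of signs, and words are multiplied termwise. Let $\hat S_k$ be a word coding $S_k$ by a Borel injection. Take further independent uniform words $U_k,V_k$ for $k\ge1$.

Let $K_k$ consist of the odd-numbered signs of $V_k$. Let $I_k$ be $1$ if the first $k+1$ even-numbered signs of $V_{k+1}$ are all positive, and $0$ otherwise. Then $P(I_k=1)=2^{-k-1}$.

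Each pixel has data and a countable list of *targets*. In the table $k$ ranges over all positive integers, and a word stands for the list of its terms.

| Pixel | Data | Targets |
|---|---|---|
| 1 | $U_1,\ U_{k+1}V_k$ | its data |
| 2 | none | $U_k$ |
| 3 | none | $V_k$ |
| 4 | $U_kV_k$ | its data, and $I_kK_k$ |
| 5 | none | $\eta$ |
| 6 | $K_k\hat S_k$ | its data |

Given all these variables the labels are independent, and $Y_i=1$ with probability $i/10+\sum_nw_{i,n}T_{i,n}$. Here $T_{i,n}$ are the targets, and the weights are positive with sum $1/30$. A PP at $i$ is then the same expression in the conditional means of the targets.

Away from pixel 5, the induction below shows that these means lie in $\{0,\pm1\}$, or in $\{0,\pm2^{-k-1},\pm1\}$ for a term of $I_kK_k$. Choose the weights to decrease so fast that the sum determines every such list of values. Seeing a PP is then the same as seeing all the conditional means.

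**The dynamics.** We claim that at iteration $t$ the PPs display exactly the following.

- Pixels 1 and 6 display their data.
- Pixel 2 displays $U_j$ for $j\le\lceil t/2\rceil$, and pixel 3 displays $V_j$ for $j\le\lfloor t/2\rfloor$.
- Pixel 4 displays its data. If $k=\lfloor(t-1)/2\rfloor\ge1$, it also displays $K_k$ and the $I_jK_j$ for $j<k$.
- Pixel 5 displays $\frac12$ while $k=\lfloor(t-2)/2\rfloor<1$. Afterwards it displays a function of $S_1,\dots,S_k$ and $I_1,\dots,I_{k-1}$. When all these $I_j$ vanish, this function is $\frac12+\frac1{30}\tanh(\mu_kS_k)$.

The claim holds at $t=0$. Pixel 2 reads $U_1$ from pixel 1, and decodes $U_{j+1}$ once it sees $V_j$. Pixel 3 decodes $V_j$ from pixel 4 once it sees $U_j$. In each case the later words remain uniform and independent of everything in the window.

When pixel 4 sees $V_1,\dots,V_k$, the later $V_j$ are again independent of its window. So the conditional mean of $I_jK_j$ is $I_jK_j$ for $j<k$, is $2^{-k-1}K_k$ for $j=k$, and is zero for $j>k$. In particular, once $I_j=0$ is known, $K_j$ disappears from the display.

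When pixel 4 displays $K_k$, the window of pixel 5 is equivalent to two groups of variables. The first consists of all the words $U_jV_j$ and $K_j\hat S_j$. The second consists of $S_k$, the pairs $(I_j,I_jS_j)$ for $j<k$, and the previous PP of pixel 5.

The first group is independent of $\eta$ and the second group jointly, so it may be discarded. The $I_j$ are independent of $(\eta,\xi,\xi')$. If $I_1,\dots,I_{k-1}$ vanish, the previous PP is constant or is a function of $S_{k-1}$ or $S_k$. So (6) completes the induction.

The anchor makes no difference, since it can always be read from the current PP.

**Divergence.** With probability at least $\frac12$ every $I_j$ vanishes. Now $\mu_k\to1$, and $\theta_k\to\infty$ in steps tending to zero. Along fixed subsequences, $S_k$ therefore tends to $\eta+\xi$ and to $\eta-\xi$. So the PP of pixel 5 does not converge in probability. If also $\xi^2+\xi'^2>1$, then $S_k$ changes sign infinitely often, and the MAP label changes with it.

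**Stationarity.** Lay independent copies of the six pixels end to end with a uniformly random phase, and add to each pixel's data its position in its copy. Every PP at position $i$ lies within $1/30$ of $i/10$, so it reveals the position. Only pixels 1 and 6 see another copy, and they already know their targets. The dynamics are unchanged. ∎

## Conclusions

Keeping the initial PP as an input to each optimal update has the following consequences.

- In every tooth-comb model, relaxation converges to the Bayes PP. It matches a one-stage function of reach $w$, to a fixed tolerance, in $w^2$ iterations up to logarithmic factors (Theorem 1). The reason is that any stationary PP image which is almost unchanged by a local update is almost as good as $F^w$ (Theorem 2).
- With positive transitions, convergence is geometric at a rate independent of the data distributions (Theorem 3).
- On a finite graph, exactness for all Markov models with CCI data holds precisely when each window contains the blocks through its pixel. No honest scheme is exact under a weaker condition (Theorem 4).
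- In two dimensions no finite window guarantees exactness (Theorem 5). In stationary models the limiting mean squared error is nevertheless within a factor $1/(1-\rho^2)$ of that of any $\rho$-contractive local rule (Theorem 6).
- In the tooth-comb model with known initial PPs, a corresponding guarantee holds for finite tables estimated from examples (Theorem 7).

Without assumptions on the model the PPs can diverge, with or without the anchor (Theorem 8).

Two questions are not settled here: whether the quadratic dependence on $w$ is necessary, and whether the PPs of unanchored IOU always converge in the tooth-comb model.
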